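# The Price of Openness in Selective Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the selective contest of Yan (2024), $n$ agents with independent and identically distributed private costs choose high or low effort, and exactly $m$ of them are selected. We ask what the principal can still achieve when the agents move in a fixed order and each sees all earlier efforts. For every $n$ and $m$, an optimal stopping problem characterizes the interior cut-offs that some order-dependent rule induces after every history. The largest reward for effort that can be offered after every history is at least $0.7701\ldots$ times its simultaneous-move value, and this constant is sharp. Nothing is lost when the number of prizes maximizes the simultaneous-move reward at the given cut-off. A principal who can also close the contest at a random time keeps at least three quarters of her optimal payoff in Yan's model.

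**Keywords:** selective contest, sequential moves, transparency, reduced form, optimal stopping

## 1 Introduction

Candidates for admission or promotion can often see what their rivals have done. A student knows which classmates have taken an optional examination, and an employee knows which colleagues have earned a certificate. Such knowledge changes the return to effort. If few rivals have worked, a position may come for free. If many have, working may no longer help much.

Yan (2024) studies a principal who must fill $m$ positions and who weighs the ability of those selected against the effort wasted in selecting them. Effort is binary, and agents move simultaneously. We call this a *sealed* contest. Yan shows that the outcome is determined by one number, the cut-off type that separates high from low effort, and characterizes the feasible cut-offs.

This paper asks which of these cut-offs survive when the contest is *open*, so that agents move in turn and observe all earlier efforts. Call the gain in selection probability from high effort the *premium*. To reproduce a sealed outcome, the principal must offer every agent the same premium after every history. This includes histories in which high effort already exceeds the number of positions. She cannot make transfers or leave a position empty.

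Symmetric rules do this badly. With one prize, they cannot hold the premium above $1/n$, although the sealed premium can be close to one. We therefore allow the rule to depend on the order of moves, and obtain four results for interior cut-offs.

First, we determine the feasible set exactly. Let $\sigma$ be the first time at which $m$ agents have chosen high effort or $n-m$ have chosen low effort. The largest sealed premium is $\mathbb E[\sigma]/n$. The largest premium that an open contest can offer after every history is

$$\min_\tau \frac{\mathbb E[\min\{\sigma,\tau\}]}{\mathbb E[\tau]},$$

where $\tau$ ranges over stopping times with values in $\{1,\dots,n\}$ (Theorem 1).

Second, openness can be free. The two premia coincide if and only if no smaller contest, with weakly fewer winners and losers, has a larger sealed premium. For every $n$ and every cut-off, this holds at the number of prizes that maximizes the sealed premium (Theorem 2).

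Third, the ratio of the two premia is always at least

$$\kappa:=\min_{u>0}\frac{u}{(1+u)(1-e^{-u})}=0.7701\ldots,$$

and no larger constant is valid (Theorem 3).

Fourth, suppose that the principal may announce, at a random time, that later efforts will not count. She can then reproduce any sealed pair of societal cost and selection efficiency, scaled by a common factor of at least $3/4$ (Theorem 4).

**Related literature.** The model and the sealed benchmark are those of Yan (2024). Li and Qiu (2026) study a related allocation problem with wasteful effort. Work on contests with observed moves, such as Segev and Sela (2014) and Hinnosaar (2024), fixes an all-pay or lottery rule and studies the resulting effort. Here the rule is designed to make the observations irrelevant. Goel and Goyal (2023) use tie-breaking as a design instrument in two-player contests.

The closest work in motivation is Häfner, Pycia and Zeng (2026), on mechanisms whose participants ignore leaked actions. In single-unit auctions they show that this requirement costs no revenue, in line with the equivalence of Bayesian and dominant-strategy implementation (Manelli and Vincent, 2010; Gershkov et al., 2013). With multi-unit demand, they show that it can cost revenue and yet be less restrictive than dominant strategies. We work without money, with an exact quota and a known order, and compute both the exact loss and its worst case.

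Our feasibility condition is of the type introduced by Border (1991) and extended to capacity constraints by Che, Kim and Mierendorff (2013). Its proof uses the greedy argument of Edmonds (1970). The difference is that we prescribe differences of selection probabilities, conditional on every history. The resulting ratio has the form of the index of Gittins (1979).

Online contention resolution schemes are also related (Alaei, 2014; Jiang, Ma and Zhang, 2022). Run backwards through the order of moves, such a scheme gives history-independent premia, but it may leave prizes unallocated. The form of our Proposition 2 was suggested by the Erlang-type guarantee of Aminian, Niazadeh and Nuti (2026). We prove its binomial counterpart under an exact quota by a different argument. Our upper bounds apply to all rules, including those that are not online.

Section 2 sets out the model, and Section 3 describes its equilibrium. Section 4 characterizes the feasible cut-offs. Section 5 compares open and sealed premia, and Section 6 turns to the principal's payoff. Section 7 discusses what remains unresolved. Longer proofs are in the Appendix.

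## 2 Model

### 2.1 The Contest

There are $n$ risk-neutral agents and $m$ identical prizes, where $0<m<n$. Write $\ell=n-m$ for the number of losers. Types $\theta_i\in[0,1]$ are private and independent, with a common continuous and strictly increasing c.d.f. $F$, where $F(0)=0$. Their mean is $\mu$.

Agent $i$ chooses high effort ($x_i=1$) at cost $c(\theta_i)$ or low effort ($x_i=0$) at no cost. The function $c\ge0$ is continuous and strictly increasing, so low types are the able ones. An indifferent agent chooses low effort.

The principal commits to a rule $q:\{0,1\}^n\to\mathcal P$, where

$$\mathcal P=\Big\{z\in[0,1]^n:\sum_i z_i=m\Big\}.$$

Each point of $\mathcal P$ is the vector of selection probabilities of a lottery over sets of exactly $m$ agents. Agent $i$ receives $q_i(x)-c(\theta_i)x_i$. Thus we keep Assumptions 1 and 3 of Yan (2024) and drop Assumption 2, symmetry.

In a sealed contest the agents move simultaneously. In an open contest they move in the order $1,\dots,n$, and agent $i$ observes the history $h=(x_1,\dots,x_{i-1})$. Prizes are allocated after the last move. Strategies must be optimal after every history.

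### 2.2 Principal's Problem

The principal maximizes $\eta-\lambda C$, where $\lambda>0$. Selection efficiency and societal cost are

$$\eta=1-\frac{1}{m\mu}\,\mathbb E\sum_i\theta_iq_i,\qquad C=\frac1n\,\mathbb E\sum_ic(\theta_i)x_i.$$

An agent uses *cut-off* $s$ if she chooses high effort exactly when $\theta_i<s$. For $s\in(0,1)$, put $p=F(s)$ and $\bar p=1-p$. Let $X_1,\dots,X_n$ be independent Bernoulli$(p)$ variables, and set

$$H_k=X_1+\dots+X_k,\qquad L_k=k-H_k,\qquad K=H_n.$$

The *standard contest* selects high-effort agents first and breaks ties uniformly. In the sealed game, it rejects a high-effort agent with probability $\mathbb E(K-m)^+/(np)$ and selects a low-effort agent with probability $\mathbb E(m-K)^+/(n\bar p)$. Its premium is therefore

$$G(p)=1-\frac{\mathbb E(K-m)^+}{np}-\frac{\mathbb E(m-K)^+}{n\bar p}.\tag{2.1}$$

We use two results of Yan (2024, Theorem 1 and Corollary 2.1). An interior $s$ is a symmetric equilibrium cut-off under some symmetric sealed rule if and only if $c(s)\le G(F(s))$. In any such equilibrium,

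$$C=C(s):=\int_0^sc\,dF,\qquad \eta=\eta(s):=\frac{nc(s)}{m\mu}\int_0^s(\mu-\theta)\,dF(\theta).\tag{2.2}$$

Asymmetric sealed rules induce no further common cut-offs, since a rule can be averaged over relabelings of the agents.

Write $U(s)=\eta(s)-\lambda C(s)$. The *sealed optimum* is the largest value of $U$ over the cut-offs feasible in Yan's model. A pure lottery yields $U(0)=0$, and $U(1)\le0$, so only interior cut-offs need attention.

## 3 The Cut-off Property in Open Contests

**Lemma 1.** Every open contest has a unique equilibrium strategy profile. Agent $i$ uses a cut-off $s_i=s_i(h)$, and

$$(C,\eta)=\frac1n\sum_{i=1}^n\mathbb E\big[(C(s_i),\eta(s_i))\big].\tag{3.1}$$

*Proof.* Earlier types do not enter agent $i$'s payoff, and later types are independent of the history. Given the strategies of later agents, she faces a premium $g_i(h)$ and chooses high effort if and only if $c(\theta_i)<g_i(h)$. Backward induction gives uniqueness and the cut-off form, apart from the null type $\theta_i=1$.

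The formula for $C$ is immediate. Since $\sum_iq_i=m$, we have $m\mu\eta=\sum_i\mathbb E[(\mu-\theta_i)q_i]$. Given $h$ and $\theta_i$, agent $i$'s selection probability is a constant depending on $h$, plus $g_i(h)\mathbf 1[\theta_i<s_i]$. Hence

$$\mathbb E[(\mu-\theta_i)q_i\mid h]=g_i(h)\int_0^{s_i}(\mu-\theta)\,dF(\theta).$$

If $s_i$ is interior, then $g_i(h)=c(s_i)$. Otherwise the integral vanishes. ∎

**Definition 1.** A rule *openly implements* $s\in(0,1)$ if $s_i(h)=s$ for every agent and every history. If such a rule exists, $s$ is *openly feasible*.

By backward induction, $q$ openly implements $s$ if and only if, for all $i$ and $h$,

$$\mathbb E[q_i(X)\mid X_{<i}=h,X_i=1]-\mathbb E[q_i(X)\mid X_{<i}=h,X_i=0]=c(s).\tag{3.2}$$

Under such a rule, cut-off $s$ remains an equilibrium when each agent sees only some of the earlier efforts, or none.

**Proposition 1.** A symmetric rule can openly implement $s\in(0,1)$ if and only if $c(s)\le\min\{m,\ell\}/n$.

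*Proof.* A symmetric rule gives each agent $m/n$ when all efforts are equal. The last agent's premium is thus at most $m/n$ after $n-1$ high efforts, and at most $\ell/n$ after $n-1$ low efforts. Conversely, under the stated inequality, the rule

$$q_i(x)=\frac mn+c(s)\Big(x_i-\frac1{n-1}\sum_{j\ne i}x_j\Big)$$

takes values in $\mathcal P$ and satisfies (3.2). ∎

**Example 3.1.** Let $n=3$, $m=1$ and $F(\theta)=c(\theta)=\theta$. The largest sealed cut-off is $1/2$, but symmetric open rules stop at $1/3$. Modify the standard contest so that agent 1 loses every three-way tie:

| $x_1x_2x_3$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $q_1$ | 0 | 0 | 0 | 0 | 1 | ½ | ½ | 0 |
| $q_2$ | ½ | 0 | 1 | ½ | 0 | 0 | ½ | ½ |
| $q_3$ | ½ | 1 | 0 | ½ | 0 | ½ | 0 | ½ |

With $p=1/2$, the premium is $1/2$ at each of the seven histories. This rule openly implements $s=1/2$.

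## 4 Feasible Set of Open Cut-offs

Define

$$\sigma=\min\{k:H_k=m\text{ or }L_k=\ell\}\in\{1,\dots,n-1\}.$$

If high-effort agents were accepted on arrival and low-effort agents rejected, the whole allocation would be settled at time $\sigma$.

**Lemma 2.** $G(p)=\mathbb E[\sigma]/n$.

*Proof.* See Appendix A.1. ∎

Writing $\wedge$ for the minimum, define

$$\Gamma(p)=\min_\tau\frac{\mathbb E[\sigma\wedge\tau]}{\mathbb E[\tau]},\tag{4.1}$$

where $\tau$ ranges over the stopping times of $X_1,\dots,X_n$ with $1\le\tau\le n$. Taking $\tau=n$ shows that $\Gamma\le G$.

A *state* is a pair of integers $(a,b)\ne(0,0)$ with $0\le a\le m$ and $0\le b\le\ell$. It is *interior* if $a,b\ge1$, and on the *boundary* otherwise. For $\Delta>0$, put $V_\Delta(a,b)=\Delta(a+b)$ on the boundary. In the interior, put

$$V_\Delta(a,b)=\max\big\{0,\ \Delta-1+pV_\Delta(a-1,b)+\bar pV_\Delta(a,b-1)\big\}.\tag{4.2}$$

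**Theorem 1.** A cut-off $s\in(0,1)$ is openly feasible if and only if

$$c(s)\le\Gamma(F(s)).$$

Moreover, for every $\Delta>0$, we have $\Delta\le\Gamma(p)$ if and only if $V_\Delta(m,\ell)=0$.

*Proof.* See Appendix A.2. ∎

To interpret the condition, consider an observer who adds up the premia offered to successive agents and may stop at any time. No rule can make the expected sum exceed $\mathbb E[\sigma\wedge\tau]$. A constant premium $\Delta$ makes it $\Delta\,\mathbb E[\tau]$. The theorem says that these comparisons are the only obstacles. Although (3.2) has $2^n-1$ equations, feasibility can be decided with $O(m\ell)$ arithmetic operations.

## 5 The Price of Openness

Throughout this section, $p\in(0,1)$. Let $G_{a,b}$ be the premium (2.1) of the sealed contest with $a$ winners and $b$ losers, at the same $p$. Thus $G=G_{m,\ell}$.

**Definition 2.** The quota $m$ is *balanced* at $p$ if $\Pr(K>m)\le p$ and $\Pr(K<m)\le\bar p$.

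**Theorem 2.**

1. $\Gamma=G$ if and only if $G_{a,b}\le G$ for all $1\le a\le m$ and $1\le b\le\ell$.
2. For every $n\ge2$ and $p$, a balanced quota exists in $\{1,\dots,n-1\}$. The balanced quotas are exactly those that maximize $G_{m,n-m}$ over $m$. At each of them, $\Gamma=G$.

*Proof.* See Appendix A.3. ∎

In particular, any interior cut-off that a sealed contest induces with some number of prizes is openly feasible with some number of prizes. For the other quotas we have an explicit bound.

**Proposition 2.** If $\Pr(K>m)>p$, then

$$\Gamma\ge\frac{\mathbb E[K\mid K\le m]}{np}.$$

If $\Pr(K<m)>\bar p$, then

$$\Gamma\ge\frac{\mathbb E[n-K\mid K\ge m]}{n\bar p}.$$

*Proof.* See Appendix A.3. ∎

**Corollary 1.** With a single prize,

$$\Gamma(p)=\min\Big\{\frac{1-\bar p^{\,n-1}}{np},\ \frac1{1+(n-1)p}\Big\}.$$

*Proof.* The first term is $G$. Let $\tau_1=n$ if $X_1=1$, and $\tau_1=1$ otherwise. Then $\sigma\wedge\tau_1=1$, so $\Gamma$ is also at most the second term. For the reverse inequality, note that $\Pr(K<1)\le\bar p$. Either the quota is balanced and $\Gamma=G$, or the first bound of Proposition 2 applies. That bound equals the second term. ∎

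The single prize gives the worst case over all contests.

**Theorem 3.** For all $0<m<n$ and $p\in(0,1)$,

$$\kappa\,G(p)\le\Gamma(p)\le G(p),$$

and $\kappa$ cannot be replaced by a larger constant. In addition, with $1/0=\infty$,

$$G(p)-\Gamma(p)\le\min\Big\{\frac1{\sqrt{\min\{m,\ell\}}},\ \frac1{|np-m|}\Big\}.\tag{5.1}$$

If $n\to\infty$, $m/n\to\rho\in(0,1)$ and $p\ne\rho$ is fixed, then $G-\Gamma$ is of exact order $1/n$.

*Proof.* See Appendix A.4. ∎

The constant is approached with one prize and many agents, of whom about $1.79$ are expected to work. If the first agent happens to work, the one prize must reward both her and every later agent who works.

## 6 Optimal Contest

By Lemma 1, the principal's payoff in an open contest is an average of values of $U$. This is why a history-independent cut-off is the natural target.

**Proposition 3.** No open contest yields more than $\max_{[0,1]}U$. If $U$ has a unique maximizer $s^*$ and it is interior, some open contest attains this bound if and only if $c(s^*)\le\Gamma(F(s^*))$.

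*Proof.* The bound follows from (3.1), with equality exactly when $s_i=s^*$ almost surely for every $i$. In that case every history has positive probability, so the rule openly implements $s^*$. Now apply Theorem 1. ∎

In Example 3.1 with $\lambda=3/2$, we have $U(s)=\frac94s^2-3s^3$ and $s^*=1/2$. The rule in the table is therefore an optimal open contest.

When the desired cut-off is not openly feasible, the principal can offer it to fewer agents. In an *open contest with closing*, she may announce after any move that later efforts will be ignored. The announcement and the allocation may depend on observed efforts and on her private randomization, according to a procedure fixed in advance.

**Theorem 4.** Let $s\in(0,1)$ be feasible in the sealed contest. Some open contest with closing has a unique equilibrium strategy profile, with outcome $(\alpha C(s),\alpha\eta(s))$, where

$$\alpha=1-\frac{\mathbb E(\mathbb E[\sigma]-\sigma)^+}{n}\ \ge\ \max\Big\{\frac34,\ 1-\frac1{\sqrt{\min\{m,\ell\}}}\Big\}.$$

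Hence, for every $\lambda>0$, the principal can secure at least the fraction on the right of the sealed optimum.

*Proof.* See Appendix A.5. ∎

Observed moves can also help the principal. Suppose that $1-1/n<c(0)<1<c(1)$. Since $G\le1-1/n$, no interior cut-off is feasible in the sealed contest. Accepting high effort and rejecting low effort on arrival, until the allocation is settled, gives the first agents a premium of one. For small $\lambda$, this yields a positive payoff.

## 7 Conclusion

Hiding efforts can matter greatly to a principal who must treat agents symmetrically. It matters much less when her rule can depend on the order of moves. She then keeps at least the fraction $\kappa$ of the sealed premium after every history, and all of it at a balanced quota.

Three questions remain. We do not claim that the payoff factor $3/4$ is sharp. We have not found the optimal open contest when the condition of Proposition 3 fails. Finally, the implementing rule in Theorem 1 solves a linear system of exponential size, and a compact description of it would be useful.

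## Appendix A Proofs

We work on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$. Each $X_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Except in A.5, the filtration is generated by the $X_i$. A process $(w_i)$ is *predictable* if each $w_i$ is $\mathcal F_{i-1}$-measurable.

A *panel* is a random set $I\subseteq\{1,\dots,n\}$ whose indicator process is predictable. Let $H(I)$ and $L(I)$ count its members with $X_i=1$ and $X_i=0$. A member is *late* if the members before it include at least $m$ with high effort or at least $\ell$ with low effort. Otherwise it is *early*. Write $\operatorname{late}(I)$ and $\operatorname{early}(I)$ for the two counts. For a stopping time $\tau$, the panel $\{1,\dots,\tau\}$ has $\sigma\wedge\tau$ early members.

The state $(a_i,b_i)$ of a panel starts at $(m,\ell)$. An early member lowers $a$ by one if her effort is high, and lowers $b$ by one otherwise. No other agent changes the state. A member is thus early exactly when the state before her move is interior.

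### A.1 Proof of Lemma 2

We show that every panel satisfies

$$\mathbb E\operatorname{late}(I)=\frac{\mathbb E(H(I)-m)^+}{p}+\frac{\mathbb E(L(I)-\ell)^+}{\bar p}.\tag{A.1}$$

Let $B_i\in\mathcal F_{i-1}$ be the event that $i\in I$ and at least $m$ earlier members chose high effort. Then $(H(I)-m)^+=\sum_i\mathbf 1_{B_i}X_i$, whose expectation is $p\sum_i\Pr(B_i)$. The same argument applies to low effort. The two ways of being late are mutually exclusive, since fewer than $m+\ell$ agents precede any agent. This proves (A.1).

For $I=\{1,\dots,n\}$, we have $\operatorname{late}(I)=n-\sigma$ and $L(I)-\ell=m-K$. Comparison with (2.1) gives the lemma. ∎

### A.2 Proof of Theorem 1

For an $\mathcal F_n$-measurable vector $Z$ with values in $\mathcal P$, define

$$g_i(Z)=\mathbb E[\xi_iZ_i\mid\mathcal F_{i-1}],\qquad \xi_i=\frac{X_i}{p}-\frac{1-X_i}{\bar p}.$$

This is the difference between the conditional means of $Z_i$ given $X_i=1$ and given $X_i=0$.

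**Lemma 3.** Let $(t_i)$ be predictable. There is a $Z$ with $g_i(Z)\ge t_i$ for all $i$ if and only if every panel satisfies

$$\mathbb E\sum_{i\in I}t_i\le\mathbb E\operatorname{early}(I).\tag{A.2}$$

*Proof.* The predictable processes dominated by some $g(Z)$ form a closed, convex, downward-closed subset of a finite-dimensional space. By separation, $t$ belongs to this set if and only if, for every predictable $w\ge0$,

$$\mathbb E\sum_iw_it_i\le\Psi(w):=\max_Z\mathbb E\sum_iw_ig_i(Z)=\mathbb E\max_{z\in\mathcal P}\sum_iw_i\xi_iz_i.\tag{A.3}$$

Fix a realization. List the high-effort agents in decreasing order of $w_i$, followed by the low-effort agents in increasing order of $w_i$. The coefficients $w_i\xi_i$ are nonincreasing along this list, so selecting its first $m$ agents is optimal.

For every $u\ge0$, the coefficients $\mathbf 1[w_i>u]\xi_i$ are also nonincreasing along the list. The same selection is therefore optimal for them. Each $I_u=\{i:w_i>u\}$ is a panel, and $w_i=\int_0^\infty\mathbf 1[i\in I_u]\,du$. It follows that

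$$\Psi(w)=\int_0^\infty\Psi(\mathbf 1_{I_u})\,du.$$

Hence it suffices to check (A.3) for indicators of panels.

For $w=\mathbf 1_I$, the optimal selection contains $\min\{H(I),m\}$ high-effort members of $I$ and $(L(I)-\ell)^+$ low-effort members. Using $\mathbb E H(I)=p\,\mathbb E|I|$ and (A.1), we obtain

$$\Psi(\mathbf 1_I)=\frac{\mathbb E\min\{H(I),m\}}{p}-\frac{\mathbb E(L(I)-\ell)^+}{\bar p}=\mathbb E|I|-\mathbb E\operatorname{late}(I)=\mathbb E\operatorname{early}(I).\qquad∎$$

We now prove the theorem in three steps. Write $V=V_\Delta$.

**Step 1: necessity.** Suppose that $q$ satisfies (3.2). Apply Lemma 3 with $Z=q(X)$, $t_i=c(s)$ and $I=\{1,\dots,\tau\}$. This gives $c(s)\,\mathbb E[\tau]\le\mathbb E[\sigma\wedge\tau]$, so $c(s)\le\Gamma$.

**Step 2: panels reduce to stopping times.** We claim that, for $\Delta>0$, the following are equivalent:

- (a) $\Delta\le\Gamma$;
- (b) $V(m,\ell)=0$;
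- (c) $\Delta\,\mathbb E|I|\le\mathbb E\operatorname{early}(I)$ for every panel.

Clearly (c) implies (a). For any panel, define

$$M_i=(\Delta-1)\cdot\#\{\text{early members among }1,\dots,i\}+V(a_i,b_i).$$

By (4.2), $M$ is a supermartingale with $M_0=V(m,\ell)$.

If the final state is on the boundary, there are $n-a_n-b_n$ early members, and so at most $a_n+b_n$ late ones. If it is interior, there are no late members. In both cases $V(a_n,b_n)\ge\Delta\operatorname{late}(I)$. Therefore $M_n\ge\Delta|I|-\operatorname{early}(I)$, and (b) implies (c).

Now suppose that $V(m,\ell)>0$. Let $\tau$ be the first $k<\sigma$ with $V(m-H_k,\ell-L_k)=0$, and let $\tau=n$ if there is none. Then $\tau\ge1$. In the panel $\{1,\dots,\tau\}$, every early member moves from a state with $V>0$, so $M$ is a martingale. Also $M_n=\Delta\tau-\sigma\wedge\tau$. Hence

$$\Delta\,\mathbb E[\tau]-\mathbb E[\sigma\wedge\tau]=V(m,\ell)>0,$$

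and (a) fails. Thus (a) implies (b).

**Step 3: sufficiency.** Let $\Delta=c(s)\le\Gamma$, and note that $\Delta>0$. By Step 2 and Lemma 3, there is a rule $z$ whose premia $g_i(h)$, computed under independent Bernoulli$(p)$ efforts, are all at least $\Delta$. We remove the excess by a variant of the blind-eye mechanism of Yan (2024).

The principal forms private records $R_1,\dots,R_n$ in order. With probability $\Delta/g_i(R_{<i})$ she sets $R_i=x_i$. Otherwise she draws $R_i$ afresh from Bernoulli$(p)$. She then allocates according to $z(R)$. This defines a rule $q(x)=\mathbb E[z(R)\mid x]\in\mathcal P$.

Fix agent $i$, the earlier efforts, and the earlier records $R_{<i}=r$. If later efforts are independent Bernoulli$(p)$, then so are later records, conditionally on everything up to and including $R_i$. Changing $R_i$ from $0$ to $1$ therefore raises her selection probability by $g_i(r)$. Changing $x_i$ from $0$ to $1$ raises the probability of $R_i=1$ by $\Delta/g_i(r)$. Her premium is thus exactly $\Delta$. The law of $R_{<i}$ does not depend on $x_i$, so averaging over $r$ gives (3.2). ∎

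### A.3 Proofs of Theorem 2 and Proposition 2

Call a function $\Phi$ on states a *certificate* for $\Delta>0$ if it has the following properties:

- $\Phi\ge0$ everywhere, and $\Phi(m,\ell)=0$;
- $\Phi(a,b)\ge\Delta(a+b)$ on the boundary;
- $\Phi(a,b)=\Delta-1+p\Phi(a-1,b)+\bar p\Phi(a,b-1)$ in the interior.

Induction on $a+b$ gives $V_\Delta\le\Phi$. By Theorem 1, a certificate proves that $\Delta\le\Gamma$.

**Theorem 2, part 1.** Let $T(a,b)$ be the expected time until $a$ high or $b$ low efforts have occurred. It vanishes on the boundary. In the interior,

$$T(a,b)=1+pT(a-1,b)+\bar pT(a,b-1),\tag{A.4}$$

and Lemma 2 gives $T(a,b)=(a+b)G_{a,b}$. If every $G_{a,b}\le G$, then $\Phi(a,b)=(a+b)G-T(a,b)$ is a certificate for $G$.

Conversely, suppose that $G_{a,b}>G$ at some interior state, necessarily different from $(m,\ell)$. The process $(m-H_k,\ell-L_k)$ visits this state with some probability $\beta>0$. Stop at that visit, and otherwise let $\tau=n$. Since $nG-\mathbb E[\sigma]=0$,

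$$G\,\mathbb E[\tau]-\mathbb E[\sigma\wedge\tau]=\beta\,\big(T(a,b)-(a+b)G\big)>0.$$

Hence $\Gamma<G$.

The remaining claims follow from one construction.

**Lemma 4.** Let $\psi(u)=Au^++B(-u)^+$, where $A\ge1/p$ and $B\ge1/\bar p$. Suppose that

$$A\Pr(K>m)\le B\Pr(K\le m),\qquad B\Pr(K<m)\le A\Pr(K\ge m).\tag{A.5}$$

Then $\Gamma\ge1-\delta$, where $\delta=\mathbb E\psi(K-m)/n$.

*Proof.* We may assume that $\delta<1$. The function $t\mapsto\mathbb E\psi(K-t)$ is convex. Its one-sided derivatives show that (A.5) holds exactly when $t=m$ minimizes it over the reals.

For $1\le j\le n$, exchangeability gives $\mathbb E[H_j\mid K]=jK/n$. By Jensen's inequality and positive homogeneity, for every real $t$,

$$\mathbb E\psi(H_j-t)\ge\frac jn\,\mathbb E\psi\Big(K-\frac{nt}{j}\Big)\ge j\delta.\tag{A.6}$$

Define $\Phi(a,b)=\mathbb E\psi(H_{a+b}-a)-\delta(a+b)$. It is nonnegative by (A.6), and $\Phi(m,\ell)=0$. On the boundary,

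$$\Phi(0,b)=(Ap-\delta)b\ge(1-\delta)b,\qquad \Phi(a,0)=(B\bar p-\delta)a\ge(1-\delta)a.$$

Conditioning on $X_1$ gives the interior equation with $\Delta=1-\delta$. Thus $\Phi$ is a certificate. ∎

**Theorem 2, part 2.** Let $m_0$ be the smallest integer with $\Pr(K>m_0)\le p$. Since $\Pr(K>0)>p$ and $\Pr(K>n-1)\le p$, we have $1\le m_0\le n-1$. Minimality gives $\Pr(K<m_0)<\bar p$, so $m_0$ is balanced.

Take $A=1/p$ and $B=1/\bar p$. Then (A.5) says that $m$ is balanced, and (2.1) reads $G=1-\mathbb E\psi(K-m)/n$. The balanced quotas are therefore exactly the maximizers of $G$. At each of them, Lemma 4 gives $\Gamma\ge G$. ∎

**Proposition 2.** Exchanging $(m,p)$ with $(\ell,\bar p)$ leaves $G$ and $\Gamma$ unchanged and exchanges the two cases. It suffices to treat $\Pr(K>m)>p$. Put

$$\pi=\Pr(K\le m),\qquad y=\mathbb E[K\mid K\le m].$$

Choose $A=1/p$ and $B=(1-\pi)/(p\pi)$. Since $\pi<\bar p$, we have $B>1/\bar p$. The first inequality in (A.5) holds with equality, and this implies the second. Moreover,

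$$\mathbb E(m-K)^+=\pi(m-y),\qquad \mathbb E(K-m)^+=np-\pi y-(1-\pi)m.$$

Consequently,

$$np\,\delta=np-\pi y-(1-\pi)m+(1-\pi)(m-y)=np-y.$$

Lemma 4 gives $\Gamma\ge y/(np)$. ∎

### A.4 Proof of Theorem 3

Keep the notation $\pi$ and $y$. Let $\hat K$ have the law of $K$ given $K\le m$, and let $v$ be its variance. Note that $0<y<m$ and $y\le np$.

**Lemma 5.** For all $0<m<n$ and $p\in(0,1)$,

$$(np-y)(m-y)=\bar py-v,\tag{A.7}$$

and

$$\pi\ge(1+u)e^{-u},\qquad\text{where }u=\frac{y}{m-y}.\tag{A.8}$$

*Proof.* The binomial probabilities satisfy $\bar p(k+1)\Pr(K=k+1)=p(n-k)\Pr(K=k)$. Multiply by $(m-k)/\pi$ and sum over $0\le k<m$. This gives

$$\bar p\,\mathbb E[\hat K(m+1-\hat K)]=p\,\mathbb E[(n-\hat K)(m-\hat K)].$$

Rearranging yields $\bar py=\mathbb E[(np-\hat K)(m-\hat K)]$, which is (A.7).

Next, write $p/\bar p=e^\zeta$. The beta integral shows that, up to a factor independent of $k$,

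$$\Pr(\hat K=k)\ \propto\ \int_0^1\binom mk e^{k\zeta}\,t^{m-k}(1-t)^{\ell-1}\,dt.$$

Thus $\hat K$ is binomial with $m$ trials and a random success probability $W$. Since $\mathbb E[W]=y/m$,

$$v=\frac{y(m-y)}m+m(m-1)\operatorname{Var}W\ \ge\ \frac{y(m-y)}m.\tag{A.9}$$

Now fix $n$ and $m$, and vary $\zeta$. Direct differentiation gives $d\log\pi/d\zeta=y-np$ and $dy/d\zeta=v$. Using (A.7) with $\bar p\le1$, and then (A.9),

$$\begin{aligned}\frac d{d\zeta}\log\frac{\pi}{(1+u)e^{-u}}&=\frac{yv}{(m-y)^2}-(np-y)\\&\ge\frac{yv-(y-v)(m-y)}{(m-y)^2}=\frac{mv-y(m-y)}{(m-y)^2}\ \ge\ 0.\end{aligned}$$

As $\zeta\to-\infty$, we have $\pi\to1$ and $u\to0$, so the logarithm tends to zero. This proves (A.8). ∎

The inequalities of the theorem are immediate at a balanced quota. In proving them we may therefore assume, by symmetry, that $\Pr(K>m)>p$. Then (2.1) and Proposition 2 give

$$\frac y{np}\le\Gamma\le G\le\frac{\mathbb E\min\{K,m\}}{np}=\frac{\pi y+(1-\pi)m}{np}.\tag{A.10}$$

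**The ratio.** By (A.10) and (A.8),

$$\frac G\Gamma\le1+\frac{1-\pi}{u}\le\frac{(1+u)(1-e^{-u})}{u}\le\frac1\kappa.$$

For sharpness, fix any $x>0$, take $m=1$ and $p=x/n$, and let $n\to\infty$. Then $G\to(1-e^{-x})/x$, while Corollary 1 gives $\limsup\Gamma\le1/(1+x)$. Choose $x$ to be the minimizer that defines $\kappa$. It is the positive root of $e^x=1+x+x^2$, approximately $1.7933$.

**The difference.** Let $j=\min\{np,m\}$ and $J=\max\{np,m\}$. By (A.10), $G-\Gamma\le(j-y)/(np)$. By (A.7), $(j-y)(J-y)\le y\le np$. Therefore

$$G-\Gamma\le\frac1{J-y}\le\frac1{|np-m|}.$$

We also have $G-\Gamma\le(j-y)/j\le(J-y)/J$. Multiplying this by the bound $1/(J-y)$ gives $(G-\Gamma)^2\le1/J\le1/m$. The symmetric case gives $1/\ell$ in place of $1/m$. This proves (5.1).

**The rate.** The upper bound of order $1/n$ follows from (5.1). For the lower bound, assume by symmetry that $p>\rho$. Rewrite (2.1) as

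$$G=\frac m{np}-\frac{\mathbb E(m-K)^+}{np\bar p}.$$

The last term is exponentially small in $n$ by Hoeffding's inequality.

The stopping time $\tau_1$ from Corollary 1 satisfies $H_{\sigma\wedge\tau_1}\le mX_1$. Wald's identity then gives $\mathbb E[\sigma\wedge\tau_1]\le m$, so $\Gamma\le m/(np+\bar p)$. It follows that

$$\liminf_{n\to\infty}\,n(G-\Gamma)\ge\frac{\rho\bar p}{p^2}>0.\qquad∎$$

### A.5 Proof of Theorem 4

Put $T=\mathbb E[\sigma]=nG$ and $\Delta=c(s)\le G$. Let $D$ be independent of $X$, with values in $\{\lfloor n-T\rfloor,\lceil n-T\rceil\}$ and mean $n-T$. The contest will close after agent

$$\nu=\min\{n,\sigma+D\}.$$

Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$ and $D\,\mathbf 1[\sigma\le i]$. Then $t_i=\Delta\mathbf 1[i\le\nu]$ is predictable.

**Step 1: these premia satisfy (A.2).** Intersecting a panel with $\{1,\dots,\nu\}$ preserves the left side of (A.2) and cannot raise the right side. So let $I\subseteq\{1,\dots,\nu\}$. Let $\sigma_I\ge\sigma$ be the time at which its state reaches the boundary, with $\sigma_I=\infty$ if it never does. Put $\beta=\Pr(\sigma_I<\infty)$.

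On $\{\sigma_I=\sigma\}$ there are at most $D$ late members. This event is independent of $D$, because membership up to time $\sigma$ depends only on $X$. On $\{\sigma<\sigma_I<\infty\}$ there are at most $D-1\le n-T$ late members. Hence

$$\mathbb E\operatorname{late}(I)\le(n-T)\beta.$$

By (A.4), the number of early members so far plus $T(a_i,b_i)$ is a martingale starting at $T$. Since $T(a,b)\le T$ at every state, and $T(a,b)=0$ on the boundary,

$$T\le\mathbb E\operatorname{early}(I)+(1-\beta)T.$$

Thus $\beta\le\mathbb E\operatorname{early}(I)/T$. Combining the two bounds gives $\mathbb E|I|\le(n/T)\,\mathbb E\operatorname{early}(I)$. As $\Delta\le T/n$, this is (A.2).

**Step 2: implementation.** Lemma 3 supplies an allocation $Z=z(X,D)$ with $g_i(Z)\ge\Delta$ whenever $i\le\nu$. The principal draws $D$ privately and forms records as the agents move. She evaluates $\sigma$, $\nu$ and $g_i(Z)$ at her records $R$ in place of $X$.

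For $i\le\nu$, she sets $R_i=x_i$ with probability $\Delta/g_i(Z)$, and otherwise draws a fresh Bernoulli$(p)$ record. After agent $\nu$ she announces the closing and draws all remaining records afresh. She allocates according to $z(R,D)$.

An agent who moves after the closing has premium zero and chooses low effort. Consider an agent who moves before it, and suppose that all later agents use cut-off $s$ while the contest is open. Later records are then independent Bernoulli$(p)$. As in Step 3 of A.2, her premium is $\Delta$ conditionally on the earlier efforts, the earlier records and, if $\sigma<i$, the value of $D$. These variables determine everything she has observed.

Backward induction therefore gives a unique equilibrium strategy profile, with cut-off $s$ before the closing and low effort afterwards. The calculation in Lemma 1 gives the outcome $(\alpha C(s),\alpha\eta(s))$, where $\alpha=\mathbb E[\nu]/n$.

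**Step 3: the size of $\alpha$.** The map $d\mapsto\min\{n,\sigma+d\}$ is affine between consecutive integers. Hence

$$\mathbb E[\nu]=\mathbb E\min\{n,\sigma+n-T\}=n-\mathbb E(T-\sigma)^+.$$

Since $(T-\sigma)^+\le T(1-\sigma/n)$, we obtain $1-\alpha\le G(1-G)\le1/4$.

For the other bound, let $k=\min\{m,\ell\}$ and $S=H_\sigma-p\sigma$. Wald's identities give

$$pT\le m,\qquad \bar pT\le\ell,\qquad \mathbb E[S^2]=p\bar pT\le k.$$

If $H_\sigma=m$, then $1-\sigma/T\le1-p\sigma/m=S/m$. If $L_\sigma=\ell$, then $1-\sigma/T\le1-\bar p\sigma/\ell=-S/\ell$. Therefore

$$1-\alpha\le\mathbb E\Big(1-\frac\sigma T\Big)^+\le\frac{\mathbb E|S|}{k}\le\frac1{\sqrt k}.$$

Finally, if the sealed optimum is positive, apply the construction to an optimal interior cut-off. If it is zero, a pure lottery attains it. ∎
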